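\documentclass[preprint,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\alph*),noitemsep}
\usepackage[ruled,noend]{algorithm2e}
\DontPrintSemicolon
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oracle}{\mathsf{ORC}_\beta}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Approximation Theorem for Parametric Matroid
Interdiction Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

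\begin{abstract}
The matroid $\ell$-interdiction problem asks for $\ell$ elements whose deletion
makes a lightest basis as heavy as possible. In its multi-parametric version,
the weights are affine functions of a fixed number of parameters ranging over a
polytope. Hausbrandt, Nemesch and Ruzika proved that a $\beta$-approximation
algorithm for fixed parameters yields a $(1-\varepsilon)\beta$-approximation on
the whole polytope, in time polynomial in the input length and $1/\varepsilon$.
Their proof runs a Benson type algorithm on every cell of a hyperplane
arrangement. We derive the theorem from one elementary inequality: on each box
of a geometric grid, the weight of every basis is nearly constant. One oracle
call per box therefore suffices, and neither convexity nor the exchange property
of matroids is needed. A variant of the grid also gives their accompanying
result for conventional multi-parametric problems on polytopes.
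\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Matroid interdiction is a game in two moves. An interdictor deletes $\ell$
elements of a weighted matroid, and a follower then selects a lightest basis
among those that survive. The interdictor wants this basis to be heavy. When
$\ell$ belongs to the input, finding a best deletion is $\mathsf{NP}$-hard
already for graphic matroids \citep{FS99}, for which \citet{LS17} give a
$\frac14$-approximation. Partition matroids admit an exact polynomial time
algorithm \citep{WF24}.

This article concerns the variant in which the weights are affine functions of a
vector $\lambda$ from a polytope $\Lambda\subseteq\R^p$, with $p$ fixed, and a
good deletion is required for every $\lambda\in\Lambda$. Exact algorithms are
known for one parameter and fixed $\ell$ \citep{HBRS24,HR24}, and for several
parameters and $\ell=1$ \citep{HR25}. For parametric optimization in general,
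see the survey of \citet{NRTW25}.

\citet{HNR25} proved that, for arbitrary $\ell$, any $\beta$-approximation
oracle for fixed $\lambda$ can be lifted to a
$(1-\varepsilon)\beta$-approximation on all of $\Lambda$. As the optimal value
is neither convex nor concave in $\lambda$, they first compute a hyperplane
arrangement on whose cells it is convex. On each cell, they run an approximate
dual Benson algorithm, which repeatedly enumerates the vertices of a polyhedron.
Correctness follows from convexity, and the number of iterations is bounded by a
packing argument in the objective space grid of \citet{PY00}. Later,
\citet{NRTW26} extended the Benson type approach to general polyhedra and
negative coefficients. They consider objectives that are affine in $\lambda$, so
an application to interdiction still needs the arrangement.

\medskip
We prove the theorem of \citet{HNR25} without the arrangement and without the
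Benson type algorithm. We cover $\Lambda$ by the boxes of a geometric grid and
call the oracle once in each box that meets $\Lambda$.

Such grids are a known tool. Grids in the parameter set go back to \citet{KI87},
and related constructions appear in multi-objective optimization
\citep{PY00,DY08}. Closest to our argument is the algorithm of \citet{HHRT22}
for affine objectives on an orthant. It calls an oracle at the vertices of a
geometric grid and uses that an approximate solution stays approximate when the
parameters change by small factors. We take this idea from them. What we add are
three observations that make it apply directly to interdiction on a polytope.
\begin{enumerate}
\item A multiplicative estimate that holds for every basis is preserved by
minima and maxima. Hence, the lack of convexity is harmless.
\item The oracle may be called at any point of a box, in particular at a point
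of $\Lambda$. Hence, the shape of $\Lambda$ is harmless.
\item Under the assumptions of \citet{HNR25}, the weight of every basis has a
positive constant term. Hence, all sufficiently small values of a parameter can
share one interval of the grid.
\end{enumerate}

Section~\ref{sec:prelims} fixes the notation and the assumptions.
Section~\ref{sec:framework} contains the entire proof of the theorem, and its
only external ingredient is linear programming. Section~\ref{sec:common}, which
that proof does not use, recovers the byproduct of \citet{HNR25} on problems
with affine objectives. Section~\ref{sec:applications} treats partition and
graphic matroids.

\section{Preliminaries}\label{sec:prelims}

We recall the setting of \citet{HNR25}.

\textbf{Multi-parametric matroids.}
Let $\M$ be a matroid of rank $k\geq1$ on a ground set $E$ with $m$ elements.
Each $e\in E$ has a weight
\[
w(e,\lambda)=a_e+\lambda_1b_{1,e}+\dots+\lambda_pb_{p,e}
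\]
with rational coefficients. The vector $\lambda$ ranges over a nonempty polytope
$\Lambda\subseteq\R^p$ given by $q$ rational inequalities, and $p$ is a
constant. For a basis $B$, we write $a(B)\coloneqq\sum_{e\in B}a_e$ and
$b_i(B)\coloneqq\sum_{e\in B}b_{i,e}$, so that its weight is
$w(B,\lambda)=a(B)+\sum_{i=1}^p\lambda_ib_i(B)$.

\textbf{Interdicting multi-parametric matroids.}
An \emph{interdiction strategy} is a set $F\subseteq E$ with $|F|=\ell$. Its
value and the \emph{optimal interdiction value} at $\lambda$ are
\[
y_F(\lambda)\coloneqq
\min_{\substack{B\text{ basis of }\M\\ B\cap F=\emptyset}}w(B,\lambda)
\qquad\text{and}\qquad
y(\lambda)\coloneqq\max_{|F|=\ell}\,y_F(\lambda).
\]

\begin{problem}[Multi-parametric matroid $\ell$-interdiction]\label{prob:main}
For an instance $\Pi=(\M,w,\ell,\Lambda)$, find for every $\lambda\in\Lambda$ a
strategy $F$ with $y_F(\lambda)=y(\lambda)$, together with this value.
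\end{problem}

\begin{assumption}\label{ass:main}
Every instance has the following properties.
\begin{enumerate}
\item Each strategy is disjoint from some basis of $\M$.
\item\label{ass:pos} All $a_e$ and $b_{i,e}$ are non-negative, and fewer than
$k$ of the numbers $a_e$ are zero.
\item The polytope $\Lambda$ lies in $\R^p_{\geq0}$.
\end{enumerate}
\end{assumption}

All three conditions belong to Assumption~2.8 of \citet{HNR25}. Its remaining
conditions, which exclude vertical separating hyperplanes and limit the number
of vanishing $b_{i,e}$, are not needed here.

\begin{definition}
Let $0<\alpha\leq1$. A strategy $F$ is \emph{$\alpha$-approximate at $\lambda$}
if $y_F(\lambda)\geq\alpha\,y(\lambda)$. A set $S$ of strategies is an
\emph{$\alpha$-approximation} if, at every $\lambda\in\Lambda$, some member of
$S$ is $\alpha$-approximate.
\end{definition}

We are given an oracle $\oracle$, where $0<\beta\leq1$, that returns a
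$\beta$-approximate strategy at any rational $\lambda\in\Lambda$. It is never
called outside $\Lambda$.

\textbf{Linear programming.}
We use Khachiyan's theorem \citep[Theorem~13.4]{Sch86}: in polynomial time, one
can decide whether a system of rational linear inequalities is feasible, find a
rational solution if it is, and maximize a rational linear function over it.

\section{The approximation framework}\label{sec:framework}

In this section, we define the grid and prove the theorem. Given
$0<\varepsilon<1$, let
\[
n\coloneqq\lceil2/\varepsilon\rceil
\qquad\text{and}\qquad
r\coloneqq1+1/n,
\]
so that $r^{-2}\geq1-2/n\geq1-\varepsilon$. Let $a_{\min}$ be the smallest
positive $a_e$, and put
\[
\delta\coloneqq\frac{a_{\min}}{n\,\bigl(1+\sum_{i,e}b_{i,e}\bigr)}
\qquad\text{and}\qquad
U\coloneqq\max_{\lambda\in\Lambda}\,(\lambda_1+\dots+\lambda_p).
\]
Let $N$ be the least positive integer with $\delta r^N\geq U$. A \emph{box} is a
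product of $p$ intervals, each taken from the list
\begin{equation}\label{eq:intervals}
[0,\delta],\quad[\delta,\delta r],\quad[\delta r,\delta r^2],\quad\dots,\quad
[\delta r^{N-1},\delta r^N].
\end{equation}
The $(N+1)^p$ boxes cover $\Lambda$.

\begin{lemma}\label{lem:box}
If $\lambda$ and $\mu$ lie in a common box, then $y_F(\lambda)\leq r\,y_F(\mu)$
for every strategy $F$, and $y(\lambda)\leq r\,y(\mu)$.
\end{lemma}

\begin{proof}
A basis $B$ has $k$ elements, so $a(B)\geq a_{\min}$ by
Assumption~\ref{ass:main}\ref{ass:pos}. The choice of $\delta$ thus gives
$\delta\sum_ib_i(B)\leq a(B)/n$. Since $\lambda_i\leq\delta+r\mu_i$ for all $i$,
\[
w(B,\lambda)\;\leq\;a(B)+\delta\sum_{i=1}^pb_i(B)+r\sum_{i=1}^p\mu_ib_i(B)
\;\leq\;r\,w(B,\mu).
\]
Now take the minimum over all bases $B$ disjoint from $F$, and then the maximum
over all $F$.
\end{proof}

By the lemma, any point of a box can stand in for all the others. This leads to
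Algorithm~\ref{alg:grid}.

\begin{algorithm}[ht]
\Input{An instance $\Pi$ of Problem~\ref{prob:main} and $0<\varepsilon<1$.}
\Output{A $(1-\varepsilon)\beta$-approximation for $\Pi$.}
\For{each box $Q$ with $Q\cap\Lambda\neq\emptyset$}{
  Find a point $\mu_Q\in Q\cap\Lambda$ by linear programming\;
  $F_Q\leftarrow\oracle(\mu_Q)$\;
}
\Return the set $S$ of all $F_Q$\;
\caption{One oracle call per box}
\label{alg:grid}
\end{algorithm}

\begin{theorem}\label{theo:main}
Algorithm~\ref{alg:grid} computes a $(1-\varepsilon)\beta$-approximation for
$\Pi$. More precisely, $F_Q$ is $(1-\varepsilon)\beta$-approximate at every
point of the polytope $Q\cap\Lambda$. If $\oracle$ runs in polynomial time, then
the running time is polynomial in $1/\varepsilon$ and the encoding length of
$\Pi$.
\end{theorem}

\begin{proof}
Let $\lambda\in Q\cap\Lambda$. Lemma~\ref{lem:box}, the guarantee of the oracle,
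and Lemma~\ref{lem:box} again give
\[
y_{F_Q}(\lambda)\;\geq\;\frac1r\,y_{F_Q}(\mu_Q)\;\geq\;\frac\beta r\,y(\mu_Q)
\;\geq\;\frac\beta{r^2}\,y(\lambda)\;\geq\;(1-\varepsilon)\beta\,y(\lambda).
\]
As the boxes cover $\Lambda$, the set $S$ is a
$(1-\varepsilon)\beta$-approximation.

It remains to bound the running time. The numbers $\delta$ and $U$ are
computable in polynomial time, the latter by one linear program. From $r^n\geq2$
we get $N\leq n\lceil\log_2(2+U/\delta)\rceil$. Hence, the number $(N+1)^p$ of
boxes and the encoding lengths of the endpoints $\delta r^j$ are polynomial in
$1/\varepsilon$ and the encoding length of $\Pi$. For each box, we solve one
system of $q+2p$ linear inequalities and call the oracle at most once, at a
point of polynomial encoding length.
\end{proof}

This proves the main result of \citet{HNR25}, which they obtain by combining
their Theorems~3.2, 4.1 and~4.3. The polytopes $Q\cap\Lambda$ provide the
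decomposition of $\Lambda$ with one strategy per piece. At any
$\lambda\in Q\cap\Lambda$, the greedy algorithm yields the approximate objective
value $y_{F_Q}(\lambda)$.

\begin{remark}
With $L\coloneqq\log_2\bigl(2+U(1+\sum_{i,e}b_{i,e})/a_{\min}\bigr)$, both $|S|$
and the number of oracle calls are in
$\mathcal{O}\bigl(\varepsilon^{-p}(L+\log\varepsilon^{-1})^p\bigr)$. For
comparison, the analysis of \citet{HNR25} bounds $|S|$ by
$\mathcal{O}\bigl((m^2+q)^p(\rho/\varepsilon)^{p+1}\bigr)$, where $\rho$ bounds
the encoding lengths of the numbers $a(B)$ and $b_i(B)$. These are worst-case
bounds. Their algorithm is adaptive and may need far fewer calls than a grid on
a particular instance.
\end{remark}

\section{Approximation of conventional parametric problems}\label{sec:common}

The algorithm that \citet{HNR25} use on a single cell also applies to
conventional multi-parametric maximization and minimization problems on a
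polytope. In this section, we show that the grid gives this result, too. The
only new issue is that constant terms may now vanish.

Let $X$ be a nonempty set of solutions with objective
\[
f(x,\lambda)=a(x)+\sum_{i=1}^p\lambda_ib_i(x),
\qquad\lambda\in\Lambda\subseteq\R^p_{\geq0},
\]
where $\Lambda$ is a polytope as before. The $a(x)$ and $b_i(x)$ are
non-negative rationals whose encoding lengths are bounded by a known polynomial
in the input length. A solution $x$ is \emph{$\alpha$-approximate at $\lambda$}
if $g_{x,x'}(\lambda)\leq0$ for all $x'\in X$, where
\[
g_{x,x'}(\lambda)\coloneqq
\begin{cases}
\alpha f(x',\lambda)-f(x,\lambda)&\text{for maximization,}\\
\alpha f(x,\lambda)-f(x',\lambda)&\text{for minimization.}
\end{cases}
\]
For minimization, this corresponds to the usual ratio $1/\alpha$. The notions of
an $\alpha$-approximation and of the oracle $\oracle$ carry over. As in
\citet{HHRT22}, the guarantee $\beta$ is a given rational of polynomial encoding
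length. We keep $n$, $r$ and $U$ from Section~\ref{sec:framework} and fix
$\alpha\coloneqq\beta/r^2$.

Choose an integer $D$ of polynomial encoding length that bounds, in absolute
value, all numerators and denominators of $\alpha$, of the $a(x)$ and $b_i(x)$,
and of the numbers describing $\Lambda$. Put $K\coloneqq D^{2p+3}$ and redefine
\[
\delta\coloneqq\frac1{(p+1)!\,K^{p+1}}.
\]
The textbook estimate for vertices of rational polyhedra
\citep[cf.][Chapter~10]{Sch86} shows that parameter values strictly between $0$
and $\delta$ can be ignored. We say that $S\subseteq X$ \emph{fails} at
$\lambda$ if none of its members is $\alpha$-approximate at $\lambda$.

\begin{lemma}\label{lem:witness}
If a finite set $S\subseteq X$ fails at some point of $\Lambda$, then it fails
at a point of $\Lambda$ with no coordinate in the open interval $(0,\delta)$.
\end{lemma}

\begin{proof}
Let $x^*$ be an optimal solution at a point where $S$ fails. It exists because
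only finitely many coefficient vectors occur. The polytope
\[
\bigl\{(\lambda,t)\in\Lambda\times[0,1]\colon
t\leq g_{x,x^*}(\lambda)\text{ for all }x\in S\bigr\}
\]
contains a point with $t>0$, and hence a vertex $(\lambda,t)$ with $t>0$. Then
$S$ fails at $\lambda$.

Each defining inequality is built from at most $2p+3$ of the rationals bounded
by $D$. Multiplying it by all their denominators gives integer coefficients of
absolute value at most $K$. The vertex is the unique solution of $p+1$ of these
inequalities taken as equations. By Cramer's rule, each $\lambda_i$ is an
integer divided by a determinant of absolute value at most $(p+1)!\,K^{p+1}$.
Thus, $\lambda_i=0$ or $\lambda_i\geq\delta$.
\end{proof}

\begin{theorem}\label{theo:common}
Run Algorithm~\ref{alg:grid} with the new $\delta$, the corresponding $N$, and
with $\{0\}$ in place of $[0,\delta]$ in~\eqref{eq:intervals}. Its output $S$ is
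a $(1-\varepsilon)\beta$-approximation. If $\oracle$ runs in polynomial time,
then the running time is polynomial in $1/\varepsilon$ and the input length.
\end{theorem}

\begin{proof}
Points $\lambda,\mu$ of a common box now satisfy $\lambda_i\leq r\mu_i$ for all
$i$, so $f(x,\lambda)\leq rf(x,\mu)$ for all $x\in X$. Let $x=\oracle(\mu_Q)$,
$\lambda\in Q\cap\Lambda$ and $x'\in X$. For maximization,
\[
f(x,\lambda)\;\geq\;\frac1r\,f(x,\mu_Q)\;\geq\;\frac\beta r\,f(x',\mu_Q)
\;\geq\;\alpha f(x',\lambda).
\]
For minimization, the same chain holds with $x$ and $x'$ exchanged. So $S$ does
not fail at any point of $\Lambda$ that lies in a box. These include all points
of $\Lambda$ with no coordinate in $(0,\delta)$. By Lemma~\ref{lem:witness}, $S$
is an $\alpha$-approximation, and $\alpha\geq(1-\varepsilon)\beta$. Since
$\delta$ has polynomial encoding length, the running time is bounded as in
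Theorem~\ref{theo:main}.
\end{proof}

\begin{remark}
The sign conditions on $\Lambda$ and on the coefficients can be replaced by
$f\geq0$ on $X\times\Lambda$, the condition used by \citet{NRTW26}. Indeed,
$\Lambda$ has at most $\binom qp$ vertices, which are found by solving linear
systems. By Carath\'eodory's theorem, every point of $\Lambda$ is a convex
combination $\sum_{j=0}^p\theta_jv_j$ of $p+1$ of them, with repetitions
allowed. For each such tuple, the objective $\sum_j\theta_jf(x,v_j)$ has
non-negative coefficients in the parameters $\theta$, which range over the
standard simplex. Apply Theorem~\ref{theo:common} to each of these polynomially
many problems and take the union of the outputs.
\end{remark}

\section{Applications}\label{sec:applications}

The two corollaries of \citet{HNR25} follow from Theorem~\ref{theo:main} with
the same oracles as in their article. If an oracle deletes fewer than $\ell$
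elements, we add arbitrary ones, which cannot decrease the value $y_F(\lambda)$.

\textbf{Partition matroids.}
Here, $E$ is split into blocks with capacities, and a set is independent if it
respects the capacity of every block. \citet{WF24} solve the non-parametric
interdiction problem on such matroids exactly, in time polynomial in the input
length and the numerical value of the budget. For unit costs and budget
$\ell\leq m$, this is a polynomial time oracle with $\beta=1$.

\begin{corollary}
On partition matroids, Algorithm~\ref{alg:grid} is a fully polynomial time
approximation scheme for Problem~\ref{prob:main}.
\end{corollary}

\textbf{Graphic matroids.}
Here, $E$ is the edge set of a connected graph, and the bases are its spanning
trees. For non-negative weights, the algorithm of \citet{LS17} finds in
polynomial time a deletion within the budget whose value is at least a quarter
of the optimum. This is an oracle with $\beta=\frac14$.

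\begin{corollary}
On graphic matroids, Algorithm~\ref{alg:grid} computes a
$\frac{1-\varepsilon}4$-approximation for Problem~\ref{prob:main} in time
polynomial in $1/\varepsilon$ and the input length.
\end{corollary}

\section{Conclusion}

We reproved the approximation theorem of \citet{HNR25} by calling the oracle
once in each box of a geometric grid. The proof rests on the inequality
$w(B,\lambda)\leq r\,w(B,\mu)$, which passes through the follower's minimum and
the interdictor's maximum. The matroid enters only through the bound
$a(B)\geq a_{\min}$, and the condition $|F|=\ell$ does not enter at all.
Therefore, given an oracle, Theorem~\ref{theo:main} also holds for general
interdiction costs and for any family of follower solutions $B\subseteq E$ with
$a(B)>0$, provided that no strategy destroys all of them.

\begin{thebibliography}{99}

\bibitem[Diakonikolas and Yannakakis(2008)]{DY08}
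Diakonikolas, I., Yannakakis, M., 2008.
Succinct approximate convex Pareto curves.
In: Proceedings of SODA 2008, pp.~74--83.

\bibitem[Frederickson and Solis-Oba(1999)]{FS99}
Frederickson, G.N., Solis-Oba, R., 1999.
Increasing the weight of minimum spanning trees.
Journal of Algorithms 33, 244--266.

\bibitem[Hausbrandt et~al.(2024)]{HBRS24}
Hausbrandt, N., Bachtler, O., Ruzika, S., Sch\"afer, L.E., 2024.
Parametric matroid interdiction.
Discrete Optimization 51. arXiv:2310.05147.

\bibitem[Hausbrandt et~al.(2025)]{HNR25}
Hausbrandt, N., Nemesch, L., Ruzika, S., 2025.
An approximation framework for parametric matroid interdiction problems.
arXiv:2511.11085.

\bibitem[Hausbrandt and Ruzika(2024)]{HR24}
Hausbrandt, N., Ruzika, S., 2024.
The parametric matroid $\ell$-interdiction problem.
arXiv:2408.07546.

\bibitem[Hausbrandt and Ruzika(2025)]{HR25}
Hausbrandt, N., Ruzika, S., 2025.
Multi-parametric matroids -- Applications to interdiction and weight set
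decomposition.
arXiv:2503.08178.

\bibitem[Helfrich et~al.(2022)]{HHRT22}
Helfrich, S., Herzel, A., Ruzika, S., Thielen, C., 2022.
An approximation algorithm for a general class of multi-parametric optimization
problems.
Journal of Combinatorial Optimization 44, 1459--1494.

\bibitem[Katoh and Ibaraki(1987)]{KI87}
Katoh, N., Ibaraki, T., 1987.
A parametric characterization and an $\varepsilon$-approximation scheme for the
minimization of a quasiconcave program.
Discrete Applied Mathematics 17, 39--66.

\bibitem[Linhares and Swamy(2017)]{LS17}
Linhares, A., Swamy, C., 2017.
Improved algorithms for MST and metric-TSP interdiction.
In: Proceedings of ICALP 2017.

\bibitem[Nemesch et~al.(2025)]{NRTW25}
Nemesch, L., Ruzika, S., Thielen, C., Wittmann, A., 2025.
A survey of exact and approximation algorithms for linear-parametric
optimization problems.
arXiv:2501.11544.

\bibitem[Nemesch et~al.(2026)]{NRTW26}
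Nemesch, L., Ruzika, S., Thielen, C., Wittmann, A., 2026.
An adaptive algorithm for the approximation of general linear-parametric
optimization problems.
arXiv:2606.17552.

\bibitem[Papadimitriou and Yannakakis(2000)]{PY00}
Papadimitriou, C.H., Yannakakis, M., 2000.
On the approximability of trade-offs and optimal access of web sources.
In: Proceedings of FOCS 2000, pp.~86--92.

\bibitem[Schrijver(1986)]{Sch86}
Schrijver, A., 1986.
Theory of Linear and Integer Programming. Wiley.

\bibitem[Weninger and Fukasawa(2024)]{WF24}
Weninger, N., Fukasawa, R., 2024.
Interdiction of minimum spanning trees and other matroid bases.
arXiv:2407.14906.

\end{thebibliography}

\end{document}
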